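# Replication versus conditioning for sparse factorized preconditioners on overlapping decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Notay gave conditions under which a factorized preconditioner can be applied on an overlapping decomposition by local operations and a few interface exchanges. We study the best condition number that these conditions allow for the Laplacian on a grid of mesh size $h$ in dimension $d\ge2$, for symmetric pointwise preconditioners whose factors couple only nodes a bounded number of mesh steps apart.

If the subdomains have diameter at most $H\le 3/4$ and replication adds at most a fraction $\varepsilon$ to the number of unknowns, the condition number is at least $c\,(H^{-2}+H^{-1}\varepsilon^{-1/2})$. This holds for all subdomain shapes, interface labels, orderings and values of the entries. We extend the bound to additive coarse corrections of any rank. In two dimensions, for $H/h$ large and $9h/H\le\varepsilon\le1$, factors without fill attain the extended bound up to a factor $h^{-o(1)}$.

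**keywords:** preconditioning, incomplete factorization, parallel computing, lower bounds.

**AMS classification:** 65F08, 65F10, 65N55, 65Y05.

## 1 Introduction

Notay [14] showed that triangular solves are easy to parallelize when some unknowns are replicated and the factors obey three conditions on their nonzero pattern. He expected that adapting a preconditioner to these conditions would have little effect on convergence, and suggested more overlap and a coarse correction as ways to improve it. We ask how far such improvements can go while the factors remain sparse.

We first prove a lower bound for the model Poisson problem. It covers all symmetric pointwise factorizations of bounded range which satisfy the three conditions. We then construct, in two dimensions, factors without fill which attain it up to a factor $h^{-o(1)}$.

For example, take square subdomains of size about $H\gg h$, with minimal overlap and no coarse correction. The best condition number is then
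$$\left(H^{-2}+(Hh)^{-1/2}\right)h^{-o(1)} ,$$
and it is reached with one exchange per application. If the interfaces are instead ordered alternately first and last, no choice of entries does better than order $(Hh)^{-1}$.

The effect of parallel orderings on incomplete factorizations has been studied in [6, 7, 11, 13, 15], and a framework close to that of [14] appears in [10]. These works treat particular rules for computing the entries. The usual benchmark is the order $h^{-1}$ of the sequential modified factorization [9]. The idea of optimizing all entries within a pattern is due to Greenbaum and Rodrigue [8].

The results closest to ours are Brenner's lower bound for additive Schwarz methods with small overlap [3], and the order $h^{-1/2}$ found by Chan and Mathew for a tridiagonal approximation of an interface Schur complement [4]. The latter presupposes exact subdomain solves. We know of no earlier sharp bound which ranges over all coverings and all entries of the factors.

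Section 2 fixes the setting and outlines the results. The lower bounds are proved in Section 3, and their consequences are discussed in Section 4. Section 5 contains the construction.

## 2 Sparse factors on overlapping decompositions

Let $d\ge2$ and $h^{-1}\ge12$ be integers, $\Omega=\{1,\dots,h^{-1}-1\}^d$ and $n=\#\Omega$. Vectors are extended by zero to $\mathbb Z^d$, and distances are measured in the maximum norm. The matrix $A$ is the $(2d+1)$-point Dirichlet Laplacian:
$$a(v)=v^*Av=\sum_{\{x,y\}\text{ edge of }\mathbb Z^d}|v(x)-v(y)|^2 .$$

Processor $p\in\{1,\dots,N\}$ holds a set $P_p\subset\Omega$. We assume that
$$\text{any two grid neighbours in }\Omega\text{ belong to a common }P_p, \tag{2.1}$$
$$\operatorname{diam}P_p\le M=H/h,\quad\text{with } M\text{ an integer and }H\le 3/4, \tag{2.2}$$
$$\textstyle\sum_p\#P_p\le(1+\varepsilon)\,n . \tag{2.3}$$
Assumption (2.1) is the one which makes multiplication by $A$ local in [14]. The shapes of the sets are arbitrary.

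Each pair of distinct processors sharing a node carries a symmetric label $f$ (first), $\ell$ (last) or $o$. Of the properties required of labels in [14], we need only the following.

**Property L.** If $label(p,q)=o$ and $x\in P_p\cap P_q$, then $x\in P_{p'}$ for some $p'$ with $label(p,p')=\ell$ and $label(p',q)=f$.

Consider a preconditioner $B=U^tP^{-1}U$, with $U$ invertible and $P$ positive diagonal. Scaling the rows of $U$, we take $P=I$. Write $x\to y$ if $x\ne y$ and $U_{xy}\neq0$. We call $U$ *admissible* if it satisfies the conditions of [14], namely that $x\to y$ implies:

- (a) $x,y\in P_p$ for some $p$;
- (b) if $x\in P_p\cap P_q$ and $label(p,q)=\ell$, then $y\in P_p\cap P_q$;
- (c) if $y\in P_p\cap P_q$ and $label(p,q)=f$, then $x\in P_p\cap P_q$.

When all labels are $\ell$, applying $B^{-1}$ takes one exchange [14, (2.11)]. With mixed labels, formula (2.14) of [14] uses three partial exchanges.

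We say that $U$ has *range* $w\ge1$ if $x\to y$ implies $|x-y|\le w$. Point SSOR and factorizations without fill have range 1. Level-$k$ factorizations have range $k+1$ in any ordering.

We allow a symmetric positive semidefinite correction $Z$ of rank at most $m\ge0$, such as the coarse correction $V(V^tAV)^{-1}V^t$ of [14, 15]. Let $\kappa$ be the ratio of the extreme eigenvalues of $(B^{-1}+Z)A$. Put
$$\nu=\frac{H^{-d}}{m+1},\qquad \mu=\begin{cases}\nu^{2/d}&\text{if }\nu\ge1,\\ \nu^{1/(d-1)}&\text{if }\nu\le1.\end{cases}$$
Thus $\mu=H^{-2}$ if $m=0$, and $\mu=H^{-2}/(m+1)$ if $d=2$.

Theorem 1 states that every admissible factor of range $w$ satisfies
$$\kappa\ \ge\ c\left(1+\mu+\sqrt{\mu/\varepsilon}\right), \tag{2.4}$$
with $c>0$ depending only on $d$ and $w$. Theorem 3 shows that (2.4) is sharp up to a factor $h^{-o(1)}$ when $d=2$, $M$ is large and $9/M\le\varepsilon\le1$.

Some labellings force a larger condition number. Join two processors when their label is $\ell$, and call the union of the $P_p$ over a connected component a *cluster*. Theorem 2 states that, if the clusters also have diameter at most $M$, then
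$$\kappa\ \ge\ c\,(1+\mu+\mu/\varepsilon). \tag{2.5}$$

**Remark 1.** The lower bounds do not require $U$ to be triangular. They do not cover blockwise factorizations in which $P^{-1}$ is dense.

**Remark 2.** If $A$ is replaced by a spectrally equivalent matrix while $B$ and $Z$ are kept, $\kappa$ changes by a bounded factor. The bounds therefore extend to diffusion coefficients of bounded contrast.

## 3 Theoretical results

Throughout this section, (2.1)–(2.3) and Property L hold, and $U$ is admissible with range $w$. Positive constants $c,C$ depend only on $d$ and $w$, and $\asymp$ means equality up to such constants.

Write $b(v)=\|Uv\|^2$. Scale $B^{-1}$ and $Z$ by a common factor so that $A^{-1}\le B^{-1}+Z\le\kappa A^{-1}$. Then $B^{-1}\le\kappa A^{-1}$ and $A^{-1}-B^{-1}\le Z$. Diagonalizing $A$ and $B$ simultaneously gives
$$a(v)\le\kappa\, b(v)\ \text{ for all }v,\qquad B-A\ \text{ has at most }m\text{ positive eigenvalues}. \tag{3.1}$$

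Let $\Gamma$ be the set of nodes held by several processors, and let $\Lambda\subset\Gamma$ consist of those shared by a pair labelled $\ell$. Put
$$O_p=P_p\setminus\Gamma,\qquad \omega(X)=\sum_p\#(P_p\cap\Gamma\cap X).$$
By (2.1) and (2.2), any $M+2$ consecutive nodes on a grid line of $\Omega$ include a node of $\Gamma$. Since $M+2\le h^{-1}-1$, we get $\#\Gamma\ge n/(2M+4)$. Hence (2.3) yields
$$\omega(\Omega)\le2\varepsilon n,\qquad \varepsilon\ge 1/(6M). \tag{3.2}$$

The first lemma contains all that we use about (a), (b) and (c).

**Lemma 1**

1. *For every $v$ there is a $z$ with $z=v$ on $\Lambda$ and $b(z)=\sum_{x\in\Lambda}|(Uv)(x)|^2$.*
2. *Every $v$ vanishing on $\Lambda$ is a sum of vectors $v_p$ supported in $P_p$, with $\sum_p b(v_p)=b(v)$.*
3. *Every $v$ has such a decomposition with the clusters in place of the $P_p$.*
4. *$(U^{-1})_{xy}=0$ if $|x-y|>3M$.*

*Proof.* Call $X\subset\Omega$ *stable* if $x\to y$ and $y\in X$ imply $x\in X$. The space of vectors supported in a stable set is invariant under $U$, and hence under $U^{-1}$.

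By (b), $\Omega\setminus\Lambda$ is stable. So $z=U^{-1}(1_\Lambda Uv)$ satisfies (1).

By Property L, all pairs sharing a node outside $\Lambda$ have label $f$. With (a) and (c), this shows that $P_p\setminus\Lambda$ is stable. If $v$ vanishes on $\Lambda$, so does $Uv$. Split $Uv$ into vectors with disjoint supports contained in the sets $P_p\setminus\Lambda$, and apply $U^{-1}$. This proves (2).

For (3), it suffices to show that clusters are stable. Let $x\to y\in P_p$, and choose $q$ with $x,y\in P_q$. If $q=p$ or $label(p,q)=\ell$, then $x$ lies in the cluster of $p$. If the label is $f$, then $x\in P_p$ by (c). If it is $o$, Property L at $y$ and (c) give $x\in P_{p'}$ with $label(p,p')=\ell$.

Finally, $U^{-1}$ is a polynomial in $U$, so $(U^{-1})_{xy}\ne0$ requires a directed path from $x$ to $y$. The path consists of a part outside $\Lambda$ followed by a part in $\Lambda$, either of which may be empty. The first part lies on one processor, by the stability of $P_p\setminus\Lambda$. So do the second part, by (b), and the step joining them, by (a). This proves (4). □

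Let $K(x,r)=\{y\in\mathbb Z^d:|y-x|\le r\}$, for an integer $r\geq 1$. For such a cube $K$, let $\operatorname{var}_K v$ be the sum of $|v(y)-v(y')|$ over its edges, and let $\bar v$ be the mean of $v$ on $K$. The discrete $\ell^1$ Poincaré inequality reads
$$\sum_K|v-\bar v|\le Cr\operatorname{var}_Kv. \tag{3.3}$$
If $v$ vanishes on at least one eighth of $K$ and its support has diameter at most $3M$, then
$$\sum_K|v|\le C\min(r,M)\operatorname{var}_Kv. \tag{3.4}$$
Indeed, the bound with $r$ follows from (3.3). If $r>2M$, each grid line of $K$ contains a zero of $v$ and at most $3M+1$ nonzeros, which gives the bound with $M$.

**Lemma 2**

*Let $K=K(x,r)\subset\Omega$, and suppose that no $P_p$ contains more than $7/8$ of its nodes. If $v=\sum_pv_p$ with $v_p$ supported in $P_p$, then*
$$\sum_K|v|\le C\min(r,M)\Big(\operatorname{var}_Kv+\Big(\omega(K)\sum_pa(v_p)\Big)^{1/2}\Big).$$

*Proof.* Apply (3.4) to each $v_p$. By (2.1), an edge on which $v_p$ varies either has an end in $P_p\cap\Gamma$ or has both ends in $O_p$. Since $v_p=v$ on $O_p$, edges of the second kind contribute at most $\operatorname{var}_Kv$ to $\sum_p\operatorname{var}_Kv_p$. There are at most $2d\,\omega(K)$ pairs $(p,\text{edge})$ of the first kind, and the Cauchy–Schwarz inequality bounds their contribution. □

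Call a cube *regular* if it lies in $\Omega$ and $b(v)\le a(v)$ for all $v$ supported in it. Call it *mixed* if no $O_p$ contains more than $3/4$ of its nodes. Let $e=(1\dots1)^t$.

The next lemma is the main step. It shows that a mixed cube must carry either large row sums of $U$ or many replicated nodes, whatever the labels are.

**Lemma 3**

*There is a constant $r_0\ge2$ such that, if $r\ge r_0$, $K(x,r)$ is mixed and $K(x,3r)$ is regular, then*
$$\theta:=r^{2-d}\sum_{K(x,3r)}|Ue|^2+r^{-d}\,\omega(K(x,3r))\ \ge\ c/\kappa .$$

*Proof.* Put $K=K(x,r)$ and $\eta=\sqrt{\kappa\theta}$. We may assume $\eta\le1$ and $\omega(K)\le\#K/8$, since the claim is immediate otherwise. Lemma 2 then applies to $K$. Take $r_0\ge w$, and define
$$\phi(y)=\min\big(1,(2-|y-x|/r)_+\big),\qquad \zeta(y)=\phi(y)\,\frac{(y_1-x_1)+\mathrm i\,(y_2-x_2)}{r}.$$
The complex vector $\zeta$ is bounded by $C$, has Lipschitz constant at most $C/r$, and is supported in $K(x,2r)$.

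By regularity, the columns of $U$ indexed by $K(x,3r)$ have squared norm at most $2d$. Consider the identity
$$(U\zeta)(y)=\zeta(y)\,(Ue)(y)+\sum_{y'}U_{yy'}\big(\zeta(y')-\zeta(y)\big).$$
All nonzero terms have $y,y'\in K(x,3r)$, and the last sum is at most $C/r$ in modulus. Hence $\sum_\Lambda|U\zeta|^2\le C\theta r^{d-2}$. Lemma 1(1) and (3.1) give a vector $z$ with
$$z=\zeta\ \text{ on }\Lambda,\qquad a(z)\le C\eta^2r^{d-2},\qquad \operatorname{var}_Kz\le C\eta r^{d-1},$$
where the last bound follows from the second by Cauchy–Schwarz.

For $1/r\le\tau\le1$, put
$$\chi=\min(1,|\zeta-z|/\tau),\qquad Y=\{y\in K:\chi(y)<1\}.$$
At a node of $Y$, either $|\zeta-\bar z|<2\tau$ or $|z-\bar z|>\tau$. The first condition confines two coordinates to intervals of length $4\tau r$. The nodes satisfying the second are counted by (3.3). Thus
$$\#Y\le C(\tau^2+\eta/\tau)\,r^d .$$
Within $K$, the vector $\chi$ varies only on edges touching $Y$. Therefore
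$$\operatorname{var}_K\chi\le\tau^{-1}\big(2d\,\#Y/r+\operatorname{var}_Kz\big)\le C(\tau+\eta/\tau^2)\,r^{d-1}.$$

The vector $\phi\chi$ vanishes on $\Lambda$, and by regularity $b(\phi\chi)\le a(\phi\chi)\le C\tau^{-2}r^{d-2}$. By Lemma 1(2) and (3.1), it is a sum of vectors $v_p$ supported in $P_p$, with
$$\omega(K)\sum_pa(v_p)\le C\eta^2\tau^{-2}r^{2d-2}.$$
As $\phi=1$ on $K$, Lemma 2 gives
$$r^d\le\#K\le\#Y+\sum_K\chi\le C_1(\tau+\eta/\tau^2)\,r^d,$$
where $C_1\ge1$ does not depend on $\tau$. Choose $\tau=1/(2C_1)$ and $r_0\ge2C_1$. Then $\eta\ge\tau^3$. □

We next find a cube which the coarse correction does not affect. Put $\sigma=\min(\nu^{1/d},\nu^{1/(d-1)})$, so that
$$\nu=\sigma^{d-1}\max(1,\sigma),\qquad \mu=\sigma\max(1,\sigma).$$

**Lemma 4**

*There is a constant $c_1>0$ with the following property. Suppose that $s=\lfloor c_1M\sigma\rfloor\ge w$, and let $W_p\subset\mathbb Z^d$ be disjoint sets of diameter at most $M+2s$. Then there is a node $y$ such that $K(y,6s)$ is regular, no $W_p$ contains more than $2/3$ of $K(y,s)$, and*
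$$\omega(K(y,6s))\le2\varepsilon\nu M^d .$$

*Proof.* Pack $\Omega$ with disjoint boxes of $(M+20s)\times15s\times\dots\times15s$ nodes. As $s\le c_1/h$, such a box fits in $\Omega$ when $c_1\le1/120$. The number of boxes is then at least
$$\frac{c\,h^{-d}}{(M+s)s^{d-1}}\ \ge\ \frac{c}{2}\,c_1^{1-d}(m+1),$$
with $c$ independent of $c_1$. Fix $c_1$ so that this is at least $2m+1$.

In each box, slide a centre $y$ by $M+5s$ unit steps in the first direction, keeping $K(y,7s)$ inside the box. Suppose that some $W_p$ initially occupies more than $2/3$ of $K(y,s)$. Its share ends at zero and changes by at most $1/3$ per step, so at some position it lies in $(1/3,2/3]$. Each box therefore contains a centre at which all shares are at most $2/3$. Choose one such centre per box.

The chosen cubes $K(y,6s)$ are more than $2w$ apart. Vectors supported in different ones are thus orthogonal for both $A$ and $B$. By (3.1), at most $m$ of these cubes fail to be regular. Among the other $m+1$ or more, (3.2) provides one with $\omega\le2\varepsilon n/(m+1)\le2\varepsilon\nu M^d$. □

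**Theorem 1**

*Under (2.1)–(2.3) and Property L, every admissible $U$ of range $w$ and every positive semidefinite $Z$ of rank at most $m$ satisfy*
$$\kappa\ge c\left(1+\mu+\sqrt{\mu/\varepsilon}\right).$$

*Proof.* Let $s$ be as in Lemma 4. If $s<w$, then $M\sigma\le C$. By (3.2), both $\mu$ and $\mu/\varepsilon$ are then bounded, and $\kappa\ge1$ suffices. So assume $s\ge w$. Then
$$s\asymp M\sigma,\qquad \frac{s^d}{\min(s,M)}\asymp\nu M^{d-1},\qquad s^{d-2}\asymp\frac{\nu}{\mu}M^{d-2}. \tag{3.5}$$
For any node $y$ supplied by Lemma 4, put $\psi(x)=\min\big(1,(6-|x-y|/s)_+\big)$. Since $U\psi=Ue$ on $K(y,4s)$,
$$\sum_{K(y,4s)}|Ue|^2\le b(\psi)\le a(\psi)\le Cs^{d-2}. \tag{3.6}$$

We first prove $\kappa\ge c\mu$, by the usual argument for one-level methods. Apply Lemma 4 with empty sets $W_p$. Partition $\mathbb Z^d$ into cubes $Q$ of side $M$, and put $v_Q=U^{-1}(1_QU\psi)$. These vectors sum to $\psi$. By Lemma 1(4), their supports have diameter at most $7M$ and bounded overlap. Friedrichs' inequality and (3.1) give
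$$s^d\le\|\psi\|^2\le CM^2\sum_Qa(v_Q)\le CM^2\kappa\, b(\psi)\le CM^2\kappa s^{d-2}.$$
So $\kappa\ge c\sigma^2$. Together with $\kappa\ge1$, this gives $\kappa\ge c(1+\mu)$.

It remains to treat the case $T:=\sqrt{\mu/\varepsilon}\ge C_2\max(1,\mu)$, where $C_2$ is a large constant. Put $r=\lfloor M\sqrt{\varepsilon\mu}\rfloor$. By (3.2),
$$\frac{C_2}{6}\le M\varepsilon T=M\sqrt{\varepsilon\mu}=\frac{M\mu}{T}\le\frac{M\min(1,\sigma)}{C_2}.$$
We can therefore fix $C_2$ so that $r_0\le r\le\min(s,M)$.

Let $F_p(x)$ be the fraction of $K(x,r)$ occupied by $O_p$, and put
$$g_p=\min\big(\tfrac14,(F_p-\tfrac12)_+\big).$$
The supports $W_p$ of the $g_p$ are disjoint and have diameter at most $M+2r$. Choose $y$ by Lemma 4 for these sets. Put $K=K(y,s)$, and let $X$ be the set of $x\in K$ for which $K(x,r)$ is mixed.

Along an edge, $F_p$ changes by at most $1/(2r+1)\le1/4$. If $g_p$ varies on an edge of $K$, then $1/4<F_p<3/4$ at one of its ends, and that end belongs to $X$. At most two of the $g_p$ vary on any edge. Hence
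$$\sum_p\operatorname{var}_Kg_p\le C\,\#X/r .$$
On $K\setminus X$ we have $\sum_pg_p=1/4$. Applying (3.4) to each $g_p$ gives $\#K-\#X\le C\min(s,M)\,\#X/r$. Since $r\le\min(s,M)$, (3.5) yields
$$\#X\ge c\,r\,\nu M^{d-1}.$$

For $x\in X$, the cube $K(x,3r)$ lies in $K(y,4s)$ and is therefore regular. Each node lies in at most $Cr^d$ of these cubes. Summing Lemma 3 over $X$ and using (3.6), we obtain
$$\#X/\kappa\le C\left(r^2s^{d-2}+\varepsilon\nu M^d\right).$$
With (3.5), this gives
$$\frac1\kappa\le C\left(\frac r{M\mu}+\frac{\varepsilon M}r\right)\le C\sqrt{\varepsilon/\mu}.\qquad\square$$

When the clusters are small, Lemma 1(3) exposes $B$ to the small-overlap obstruction known for additive Schwarz methods [3].

**Theorem 2**

*If, in addition, every cluster has diameter at most $M$, then $\kappa\ge c\,(1+\mu+\mu/\varepsilon)$.*

*Proof.* As before, we may assume $s\ge w$. The clusters form a covering which satisfies (2.1)–(2.3). Lemmas 2 and 4 do not involve the labels, so they hold for this covering. Let $O_p$ and $\omega$ now refer to it. Choose $y$ by Lemma 4 with $W_p=O_p$, and put $K=K(y,s)$.

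If $\omega(K)>\#K/8$, then $\varepsilon\ge c\sigma^d/\nu=c\min(1,\sigma)$. Hence $\mu/\varepsilon\le C\max(1,\mu)$, and Theorem 1 suffices.

Otherwise no cluster contains more than $7/8$ of $K$. Decompose $\psi$ by Lemma 1(3). Since $\psi=1$ on $K$, Lemma 2, (3.1) and (3.6) give
$$s^d\le C\min(s,M)\left(\varepsilon\nu M^d\,\kappa\,s^{d-2}\right)^{1/2}.$$
By (3.5), $\kappa\ge c\mu/\varepsilon$. □

## 4 Applications

Consider first $N\asymp H^{-d}$ cubic subdomains with minimal overlap, so that $\varepsilon\asymp h/H$. If all labels are $f$, each cluster is one subdomain. If the separating hyperplanes in each direction are labelled alternately $f$ and $\ell$, each cluster consists of at most $2^d$ subdomains. Theorem 2 applies in both cases, once the subdomains are small enough. For factors of bounded range and $m+1\le H^{-d}$, we obtain the following orders.

| labels | lower bound on $\kappa$ |
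|---|---|
| arbitrary | $H^{-2}(m+1)^{-2/d}+(Hh)^{-1/2}(m+1)^{-1/d}$ |
| all $f$, or alternating | $(Hh)^{-1}(m+1)^{-2/d}$ |

In two dimensions, Theorem 3 nearly attains the first line with all labels $\ell$. This labelling is preferred to the all-$f$ one in [14] because it needs less communication. It also permits a better exponent of $h$.

Section 4 of [14] reports from [15] that scalability was observed without enlarging the coarse mesh. In terms of the condition number, this cannot persist for all $N$. With alternating labels, keeping the sequential order $\kappa=O(h^{-1})$ requires $m+1\ge c\sqrt N$ in every dimension. This growth is slow, so it does not conflict with observations on moderate numbers of processors.

A bounded condition number is much more expensive, for any labels. With $m=O(H^{-d})$, Theorem 1 requires $\varepsilon\ge c$, so the number of extra copies must be proportional to $n$. With minimal overlap it requires $m+1\ge cH^{-1}h^{1-d}$, which is the order of the total number of interface nodes.

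The power of $h$ in the first line of the table comes from the combination of sparsity and admissibility. In two dimensions, neither forces it alone:

- Exact elimination of the interior nodes, followed by block Jacobi on the edges and vertices of the interface, has a dense admissible factor. It gives $\kappa\le CH^{-2}(1+\log(H/h))^2$; see [2, 5].
- On one processor, Corollary 1 below gives a factor without fill for which $\kappa\le h^{-o(1)}$.

## 5 Construction of nearly optimal factors

From now on $d=2$, and constants are absolute. The factors below are specified directly and do not come from an incomplete elimination of $A$. We borrow three ideas: the cutoff functions of substructuring theory [16], the use of random paths to build flows of small energy [12], and the balance between depth and loss per level used for low-stretch trees [1].

For a segment $I=\{1,\dots,l\}\times\{0\}$, put $\delta_i=\min(i,l+1-i)$ and define its *tent* by
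$$\chi_I(i,j)=(1-4|j|/\delta_i)_+\quad\text{for }1\le i\le l,\qquad \chi_I=0\ \text{ elsewhere}.$$
Tents of other horizontal or vertical segments are obtained by translation and rotation. The tent equals 1 on $I$. It varies on $O(\delta_i)$ edges touching column $i$, by $O(1/\delta_i)$ on each. Hence
$$a(\chi_I)\le C\log(l+1). \tag{5.1}$$

A *scheme* on a rectangle $G\subset\mathbb Z^2$ consists of:

- an ordering of $G$, with nodes outside $G$ counted as later than all nodes of $G$;
- a set $S\subset G$ of *sinks*;
- for each $x\in G\setminus S$, a probability distribution $q(x,\cdot)$ on later neighbours of $x$, using at most one horizontal and one vertical neighbour.

We view $q$ as the transition law of a random walk. For $u$ supported in $G$, put
$$(Du)(x)=u(x)-\sum_yq(x,y)u(y)\quad(x\in G\setminus S),\qquad Du=0\ \text{ on }S.$$
Each edge is used in at most one direction, so convexity gives
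$$\|Du\|^2\le a(u). \tag{5.2}$$
We say that the scheme has *constants* $(\alpha,\gamma)$ if, for all $u$ supported in $G$,
$$a(u)\le\alpha\|Du\|^2+\gamma\sum_S|u|^2. \tag{5.3}$$

An *$R$-refinement* $G'$ of $G$ replaces each row by $R$ or $R+1$ rows, and likewise each column. Each node $\xi\in G$ thus becomes a rectangular tile $T_\xi$.

**Lemma 5**

*Let $R\ge10$, and let $G$ carry a scheme with constants $(\alpha,\gamma)$. Every $R$-refinement $G'$ carries a scheme with constants*
$$\big(C\alpha\log^2R+CR^4,\ \ C\gamma\log R\big).$$
*It has the same number of sinks, and it orders the nodes tile by tile, following the ordering of $G$.*

*Proof.* We define the steps in each tile and then prove (5.3).

*Ramps.* For each later neighbour $\xi'$ of $\xi$, possibly outside $G$, let $I$ be the segment just outside $T_\xi$ along the side facing $\xi'$. Let $\chi_{\xi\xi'}$ be the restriction of $\chi_I$ to $T_\xi$, and call its support a *ramp*.

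In coordinates $T_\xi=\{1,\dots,l\}\times\{1,\dots,l'\}$, the bottom ramp is the triangle $4j<\delta_i$. The ramps of a tile are disjoint, and each meets only its own side. Their complement, the *core*, is connected and contains the four corners.

For a node $(i,j)$ of the bottom ramp, choose $i'=i\pm1$ with $\delta_{i'}=\delta_i-1$. Then
$$\chi_I(i',j)<\chi_I(i,j)<\chi_I(i,j-1).$$
Let the node step to $(i',j)$ and $(i,j-1)$, with the probabilities which preserve the mean of $\chi_I$. Each of these nodes lies in the same ramp, in the core, or in $I$. The segment $I$ lies outside $G'$ or in the core of $T_{\xi'}$, because that later tile has no ramp on this side. Treat the other ramps in the same way.

*Exits.* If $\xi\notin S$, choose a corner $x_\xi$ of $T_\xi$ which faces the at most two directions in which $\xi$ steps. Let $x_\xi$ step in these directions with the same probabilities as $\xi$. It arrives at a corner of a later tile or leaves $G'$. If $\xi\in S$, choose any corner as $x_\xi$ and make it a sink. In both cases we call $x_\xi$ the *exit* of the tile.

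*Cores.* Put $g=\lfloor R/2\rfloor-1$, and choose $\vartheta$ uniformly in $[0,1]$. The nodes $(i_t,t-i_t)$, where
$$i_t=\Big\lfloor \frac t2+\frac\vartheta4\min(t-2,\,2g-t)\Big\rfloor,\qquad 2\le t\le2g,$$
form a random monotone lattice path from $(1,1)$ to $(g,g)$. They satisfy $i\le3j$ and $j\le2i$, so they lie in the core.

A node with $i+j=t$ is visited with probability at most $C/(1+\min(t-2,2g-t))$, and these probabilities sum to 1 for each $t$. The sum of the squares of all visiting probabilities is therefore at most $C\log R$. At each node of positive probability other than the endpoint, let $q$ be the conditional law of the next step of the path. By induction on $t$, the resulting walk has the same visiting probabilities as the path. The same holds for the reversed path.

Place a reflected copy of this channel in each $g\times g$ corner square of the tile. Direct it outward at the exit and inward at the other three corners. The four inner endpoints are the corners of a rectangle with sides of length at most 5, which lies in the core. Let the nodes of its perimeter step clockwise, except for the first node of the outward channel.

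Every remaining core node steps to a core neighbour which is closer, in the graph distance of the core, to the channels and this perimeter.

The steps inside a tile contain no cycle, and all steps between tiles go to later tiles. A tile-by-tile ordering of the required kind therefore exists. A walk started in the core stays there until it reaches the exit. If it starts at a corner, the squares of its visiting probabilities up to that time sum to at most $C\log R$.

*The estimate.* Let $D'$ be the new operator, let $u$ be supported in $G'$, and put $F=D'u$. Define $v(\xi)=u(x_\xi)$ on $G$, with $v=0$ outside $G$. Define $\tilde u$, supported in $G'$, by
$$\tilde u=v(\xi)+\sum_{\xi'}\big(v(\xi')-v(\xi)\big)\chi_{\xi\xi'}\quad\text{on }T_\xi ,$$
where the sum runs over the later neighbours of $\xi$. Across the side facing $\xi'$, the increments of $\tilde u$ are those of $(v(\xi')-v(\xi))\chi_I$. Hence (5.1) gives
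$$a(\tilde u)\le C\log R\;a(v).$$

By construction, $D'\tilde u=0$ away from the exits, and $z=u-\tilde u$ vanishes at the exits. So $z(x)$ is the expected sum of $F$ along the walk from $x$, before it reaches an exit or leaves $G'$. This walk visits no node twice, and stays in the tile of $x$ and the four adjacent tiles. By Cauchy–Schwarz,
$$\|z\|^2\le CR^4\|F\|^2,\qquad |z(y)|^2\le C\log R\sum_{T_\xi}|F|^2\quad\text{for each corner }y\text{ of }T_\xi .$$

For $\xi\notin S$, let $y_{\xi\xi'}$ be the node reached from $x_\xi$ in the direction of $\xi'$. Since $\tilde u(y_{\xi\xi'})=v(\xi')$,
$$(Dv)(\xi)=F(x_\xi)+\sum_{\xi'}q(\xi,\xi')\,z(y_{\xi\xi'}).$$
Thus $\|Dv\|^2\le C\log R\,\|F\|^2$. Finally, (5.3) on $G$ gives
$$a(u)\le2a(\tilde u)+16\|z\|^2\le C\log R\,\Big(\alpha\|Dv\|^2+\gamma\sum_S|v|^2\Big)+CR^4\|F\|^2 .$$
The values of $v$ on $S$ are those of $u$ at the new sinks, so the lemma follows. □

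Let $M$ be large, and put
$$R=\big\lceil\exp\sqrt{\log M\,\log\log M}\,\big\rceil .$$
We write $E$ for $\exp(C\sqrt{\log M\log\log M})$, where $C$ may change between occurrences. If $k\le\log M/\log R$, then $R^4(C\log^2R)^k\le E$. So $k$ successive refinements turn constants $(\alpha,\gamma)$ with $\alpha\ge1$ into $(E\alpha,E\gamma)$.

Every integer $l\ge R^2$ is a sum of $\lfloor l/R\rfloor$ terms equal to $R$ or $R+1$. A rectangle with both sides at least $R^2$ is therefore an $R$-refinement of a smaller one.

**Corollary 1**

*Every rectangle with sides at most $M$ carries a scheme without sinks for which $a(u)\le E\|Du\|^2$.*

*Proof.* Coarsen until one side is shorter than $R^2$. This takes at most $\log M/\log R$ steps. On the resulting rectangle, let all nodes step in one fixed direction parallel to that side. Then $\|u\|\le R^2\|Du\|$, so $\alpha=8R^4$ is valid. Now apply Lemma 5 repeatedly. □

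It remains to treat the interfaces. We cut them into chains, each ending in a sink. Long chains increase $\alpha$, and short chains increase the number of sinks. Balancing the two gives the square root in (2.4).

**Theorem 3**

*There are absolute constants $M_0$ and $C$ such that the following holds. Let $d=2$ and $H\le3/4$, let $M=H/h\ge M_0$ be an integer, and let $9/M\le\varepsilon\le1$ and $0\le m<n$. Then there are:*

- *a covering by $\lceil2/H\rceil^2$ rectangles which satisfies (2.1)–(2.3), with all labels $\ell$;*
- *an ordering of $\Omega$ and an admissible upper triangular M-matrix $U$ whose pattern is contained in that of $A$;*
- *a matrix $V$ with $m$ independent columns,*

*such that, with $Z=V(V^tAV)^{-1}V^t$ (and $Z=0$ if $m=0$),*
$$\kappa\le\exp\big(C\sqrt{\log M\log\log M}\big)\,\log(1/h)\,\left(1+\mu+\sqrt{\mu/\varepsilon}\right).$$
*For $\varepsilon=9/M$, the overlap is one grid line wide.*

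*Proof. The covering.* Let $k$ be the largest positive integer with $R^{k+2}\le\varepsilon M$, or $k=0$ if there is none. Put $M'=M/R^k$. For large $M_0$,
$$\min(M,R^2)\le M'\le R^3/\varepsilon,\qquad (R+1)^k\le2R^k,\qquad 9(R+1)^k\le\varepsilon M. \tag{5.4}$$
We can coarsen $\Omega$ exactly $k$ times, because its side before each coarsening is at least $M/(2R^{k-1})\ge R^2$. Do so in the same way in both directions. We obtain a square $G$ whose nodes represent blocks of $\Omega$ with sides between $R^k$ and $(R+1)^k$.

Put $J=\lceil2/H\rceil$, so that $4M/11\le1/(Jh)\le M/2$. The *skeleton* consists of the rows and columns of $G$ whose blocks contain the rows and columns of $\Omega$ with indices $\lfloor i/(Jh)\rfloor$, $0<i<J$. Consecutive skeleton lines, including the boundary lines just outside $G$, are between $M'/6$ and $2M'/3$ apart.

The skeleton divides $G$ into $J^2$ open boxes, open sides and cross points. Let $P_p\subset\Omega$ be the union of the blocks of the $p$-th closed box. Then (2.1) holds, and
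$$\operatorname{diam}P_p\le M/2+1+2(R+1)^k\le M .$$
The fraction $\beta$ of the columns of $\Omega$ which lie in skeleton columns is at most $3(R+1)^k/M\le\varepsilon/3$. Hence $\sum_p\#P_p=(1+\beta)^2n\le(1+\varepsilon)n$. If $\varepsilon=9/M$, then $k=0$ and the overlap is one line wide.

*A scheme on $G$.* Put $\rho=\lceil\sqrt{\mu M'}\rceil$. Cut each open side into segments of $\rho$ nodes, with at most one shorter segment. Regard each cross point as a segment of one node. In each segment, let every node step to the next one in increasing coordinate, and make the last node a sink. Then
$$\#S\le CH^{-2}(1+M'/\rho). \tag{5.5}$$
In each open box, use Corollary 1. Order the open boxes first, then the open sides in increasing coordinate, and the cross points last.

Let $u$ be supported in $G$. For a segment $I=\{y_1,\dots,y_l\}$ with sink $y_l$, put
$$u_I=u(y_l)\,\chi_I+\sum_{t<l}(Du)(y_t)\,\chi_{\{y_1,\dots,y_t\}} .$$
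The sum telescopes on $I$, so $u_I=u$ there. By (5.1) and Cauchy–Schwarz,
$$a(u_I)\le C\log M\,\Big(|u(y_l)|^2+\rho\sum_I|Du|^2\Big).$$

These tents extend less than $M'/12$ from their lines. Hence $u_I$ is supported in $G$ and vanishes on the rest of the skeleton, and the supports of the $u_I$ have bounded overlap. The vector $\tilde u=\sum_Iu_I$ therefore equals $u$ on the skeleton, and
$$a(\tilde u)\le C\log M\,\Big(\rho\|Du\|^2+\sum_S|u|^2\Big).$$
Apply Corollary 1 to $u-\tilde u$ in each open box. With (5.2), this gives
$$a(u-\tilde u)\le E\|D(u-\tilde u)\|^2\le2E\big(\|Du\|^2+a(\tilde u)\big).$$
The scheme on $G$ thus has constants $(E\rho,E)$.

*The factor.* Apply Lemma 5 $k$ times. This gives a scheme on $\Omega$ which satisfies (5.5) and has constants $(\alpha,\gamma)=(E\rho,E)$. Let $D$ and $S$ now refer to it, and let $I_S$ be the diagonal projection onto $S$. Put
$$U=\sqrt\alpha\,D+\sqrt\gamma\,I_S .$$
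This is an upper triangular M-matrix without fill.

In $G$, every later neighbour of a node of a closed box belongs to that box. Tile-by-tile ordering preserves this property under refinement. So $x\to y$ and $x\in P_p$ imply $y\in P_p$, and $U$ is admissible with all labels $\ell$.

*The spectrum.* We have $B=\alpha D^tD+\gamma I_S$. By (5.2) and (5.3),
$$A\le B\le\alpha A+\gamma I_S .$$
The discrete Sobolev inequality in two dimensions states that $|u(x)|^2\le C\log(1/h)\,a(u)$ for all $u$ supported in $\Omega$ [2, 16]. Equivalently, $(A^{-1})_{xx}\le C\log(1/h)$. The eigenvalues of $A^{-1}I_S$ are therefore nonnegative, with sum at most $C\,\#S\log(1/h)$.

Let $\lambda_1\ge\dots\ge\lambda_n\ge1$ be the eigenvalues of $A^{-1}B$. By the minimax principle and (5.5),
$$\lambda_{m+1}\le\alpha+\frac{C\gamma\,\#S\log(1/h)}{m+1}\le E\log(1/h)\Big(\rho+\mu+\frac{\mu M'}\rho\Big).$$
By the choice of $\rho$ and (5.4), this is at most $E\log(1/h)\,(1+\mu+\sqrt{\mu/\varepsilon})$.

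Take as columns of $V$ the first $m$ vectors of an $A$-orthogonal eigenbasis of $A^{-1}B$. The eigenvalues of $(B^{-1}+Z)A$ are then $1+1/\lambda_i$ for $i\le m$ and $1/\lambda_i$ for $i>m$. They lie in $[1/\lambda_{m+1},2]$, so $\kappa\le2\lambda_{m+1}$. □

Theorem 3 settles the exponents in two dimensions. Its constants are large, and we do not claim that these factors are competitive on grids of practical size. We have not determined whether the subpolynomial factor can be removed, nor whether (2.4) is sharp for $d\ge3$.
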